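\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{Proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}

\begin{document}
\title{Randomization inference after discretizing two-way unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
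Available $\sqrt{NT}$-inference for panels with nonseparable two-way heterogeneity needs a model for the outcome and a model for the regressor. We show that one of them is enough. When treatment probabilities are an unknown smooth function of latent unit and time effects, two-way clustering yields a randomization test with power at the parametric rate. The test is asymptotically valid for arbitrary outcomes and for every statistic that ignores a small sealed part of the sample. Companion regressions cover arbitrary unit- and time-varying slopes or, if only the outcome is modelled, arbitrary regressors. In square panels with at least two latent dimensions on each side, our smoothness threshold cannot be lowered. Sealing is also needed: no resampling scheme that moves a fixed share of the data is approximately exchangeable.
\end{abstract}

\section{Introduction}

Grouping similar units and similar dates is a convenient way to control for unobserved heterogeneity that changes over time. The groups were first treated as real \citep{BM15}, and later as an approximation to continuous heterogeneity \citep{BLM,FW}. For the second view, \citet{BeM} constructed valid confidence intervals, and \citet{FKa} have since developed a general theory with smooth first steps. Both rest on the argument of double machine learning \citep{DML}: the bias is a product of two errors, one from a model of the outcome and one from a model of the regressor. Both conditional means must therefore be smooth functions of a few latent effects. In a randomized experiment, by contrast, the outcome needs no model and the researcher may use any test statistic.

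This paper shows that the same freedom is available when the confounders are latent and the assignment probabilities are unknown. For units $i=1,\dots,N$ and dates $t=1,\dots,T$, consider
\begin{equation}\label{model}
\left\{\begin{array}{l}
y_{it}=\beta_{it}x_{it}+w_{it},\\
x_{it}=h(\alpha_i,\gamma_t)+u_{it},
\end{array}\right.
\end{equation}
where $x_{it}$ is scalar, the effects $\alpha_i\in\cA=[0,1]^{K_\alpha}$ and $\gamma_t\in\cB=[0,1]^{K_\gamma}$ are unobserved, and $h$ is unknown with H\"older smoothness $s$. We condition on the effects and on the arrays $(\beta_{it})$ and $(w_{it})$, and treat them as fixed. The errors $u_{it}$ are independent with mean zero. The second line of \eqref{model} is the covariate equation of \citet{BeM}. They also assume that $\beta_{it}=\beta$ and $w_{it}=f(\alpha_i,\gamma_t)+v_{it}$, with $f$ smooth and $v_{it}$ independent. We drop these assumptions. The array $w$ may contain heterogeneity of any dimension and any serial or spatial dependence. For binary $x_{it}$, the first line merely names the two potential outcomes.

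Our procedure clusters units and dates on informative averages. It then fits the assignment probabilities from a second set of averages, computed on observations that the test statistic is not allowed to see. Finally, it redraws a binary treatment from the fitted model while holding fixed certain row and column sums in each cell. The main result, Theorem~\ref{th.rand}, is that the resulting p-value is asymptotically equal to that of an exact test which knows $h$ and all the effects. This holds uniformly over outcome arrays and statistics, and the test detects constant effects of order $(NT)^{-1/2}$. The estimator of $h$ may converge arbitrarily slowly. When $N\asymp T$, we need $s>\max(2,K_\alpha,K_\gamma)$. With more smoothness, $N$ may be any power of $T$.

The same construction gives two regression results, for continuous as well as discrete regressors. Theorem~\ref{th.est} provides $\sqrt{NT}$-inference on a convex average of unrestricted slopes $\beta_{it}$; slopes that vary in both dimensions are the case left open by \citet{BeM}. Theorem~\ref{th.out} keeps only the outcome equation and leaves the regressor unrestricted, as in \citet{FW}, who obtained rates but no distribution theory. Two impossibility results complete the picture. Theorem~\ref{th.low} shows that the smoothness threshold is sharp in square panels with $K_\alpha=K_\gamma\ge2$. Theorem~\ref{th.seal} shows that, even for known $h$, no resampling scheme that moves a fixed share of the treatments is exchangeable in total variation. The usual way of justifying approximate randomization tests therefore cannot deliver Theorem~\ref{th.rand}.

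One related literature studies panels with latent confounders. \citet{CF} obtain $\sqrt{NT}$-normality by removing the factors shared by the outcome and the regressors, and they model both. \citet{JW} show that factor-augmented regressions consistently estimate a variance-weighted average of heterogeneous slopes, and note that their results give no limiting distribution. \citet{AADS} make $\sqrt N$-inference on the average effect for one outcome, with factor models for both outcomes and assignments. The design-based analyses of \citet{AI} and \citet{AILL} use, respectively, a sufficient statistic for the unit effect and a known or well-estimated assignment model. To our knowledge, no earlier result gives $\sqrt{NT}$-inference under nonseparable latent heterogeneity with one of the two variables unrestricted.

A second literature concerns randomization tests with an unknown design. Conditioning on a sufficient statistic of a logit model goes back to \citet{Ros}, and resampling binary tables with fixed margins to \citet{BC} and earlier work. \citet{CFJL} resample from a model for the treatment. \citet{BWBS}, \citet{BJ} and \citet{KNBW} handle estimated models, approximate sufficiency and binning by bounding a total variation distance. \citet{GR} show that inexact matching can invalidate such tests, and \citet{PH} reweight permutations within matched sets by estimated propensities. In the present problem the total variation error does not vanish. We show instead that it points in a random direction, which the statistic cannot find.

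Section~\ref{sec.proc} describes the procedure. Section~\ref{sec.th} states the assumptions and results, and Section~\ref{sec.conc} concludes. The Appendix contains the proofs and sufficient conditions for the injectivity assumption.

\section{Procedure and double machine learning}\label{sec.proc}

\subsection{Three-step procedure}

Let $n=\min(N,T)$. For an array, $\|\cdot\|$ and $\ip\cdot\cdot$ are the Euclidean norm and inner product, $\|\cdot\|_\infty$ is the largest absolute entry, and products of arrays are entrywise. For a function $H$ on a Euclidean space and $\kappa=j+\theta$, with $j$ an integer and $\theta\in(0,1]$, let
\[
\|H\|_\kappa=\max_{|\nu|\le j}\sup_a|\partial^\nu H(a)|+\max_{|\nu|=j}\sup_{a\ne a'}\frac{|\partial^\nu H(a)-\partial^\nu H(a')|}{\|a-a'\|^\theta}.
\]
The letter $L$ denotes a large fixed constant. The researcher chooses a real order $k\ge1$, and we set $q=\lceil k\rceil-1$.

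Split the units into fixed folds $\cN_0,\cN_1,\cN_2$ of sizes $N_j\ge N/L$, and the dates into $\cT_0,\cT_1,\cT_2$ of sizes $T_j\ge T/L$. The analysis takes place on $\cO=\cN_0\times\cT_0$, which can be as large a share of the panel as desired. Unless stated otherwise, arrays and sums over $(i,t)$ are indexed by $\cO$. Let $z^\alpha_{it},z^\gamma_{it}\in\R^J$ be observed variables whose averages are informative about the effects; in the simplest case both equal $x_{it}$. For $j=1,2$, put
\[
a_i^j=\frac1{T_j}\sum_{t\in\cT_j}z^\alpha_{it},\qquad b_t^j=\frac1{N_j}\sum_{i\in\cN_j}z^\gamma_{it}.
\]
Let $a_i$ and $b_t$ be $a_i^1$ and $b_t^1$ with coordinates rounded to multiples of $1/T$ and $1/N$, respectively. Write $\tilde a_i=a_i^2$ and $\tilde b_t=b_t^2$.

We call the observations of $(x,z^\alpha,z^\gamma)$ on $(\cN_0\times\cT_2)\cup(\cN_2\times\cT_0)$ \emph{sealed}. Let $\cG$ be the $\sigma$-field generated by the observations that are neither sealed nor in $\cO$.

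\paragraph{Step 1 (Two-way clustering).} Find the smallest set of centers such that, with $\bar a_i$ the center nearest to $a_i$,
\begin{equation}\label{rule}
\frac1{N_0}\sum_{i\in\cN_0}\|a_i-\bar a_i\|^{2k}\le\frac1T .
\end{equation}
Do the same for the dates in $\cT_0$, with centers $\bar b_t$ and tolerance $1/N$. Split each cluster into as few pieces as possible of size at most $m=\lceil n^{1/3}\rceil$; the pieces keep their center. This gives labels $g_i\in\{1,\dots,G_\alpha\}$ and $c_t\in\{1,\dots,G_\gamma\}$. A \emph{cell} is the product of a unit cluster and a date cluster.

Let $V\subset\R^{\cO}$ be the space of arrays of the form
\[
\sum_{|\nu|\le q}\big(a_i^\nu\,\theta_{g_i,t,\nu}+b_t^\nu\,\theta'_{i,c_t,\nu}\big).
\]
Let $\Pi$ be the orthogonal projection on $V$ and $M=I-\Pi$. Both act cell by cell. For $k=1$, Step 1 is k-means with a tolerance of the order used by \citet{BLM}, and $M$ is the two-way within-group transformation of \citet{FW} and \citet{BeM}.

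\paragraph{Step 2 (Sealed prediction).} Let $\widehat H$ minimize $\sum_{\cN_1\times\cT_1}(x_{it}-H(\tilde a_i,\tilde b_t))^2$ over $\|H\|_s\le\bar L$, where $\bar L$ is a large constant. For $(i,t)\in\cO$, put $\widehat h_{it}=\widehat H(\tilde a_i,\tilde b_t)$. The clusters and the function $\widehat H$ are $\cG$-measurable. The sealed observations enter only through the points at which $\widehat H$ is evaluated.

\paragraph{Step 3a (Randomization test).} Let $x_{it}$ be binary, and let $\chi$ be a smooth function on $\R$ that equals the logit on $[1/L,1-1/L]$. Define a law on $\{0,1\}^{\cO}$ by
\[
\widehat Q(x^*)\ \propto\ \exp\ip{\chi(\widehat h)}{x^*}\,\mathbf 1\{\Pi x^*=\Pi x\}.
\]
For a statistic $W:\{0,1\}^{\cO}\to\R$, the p-value is $\widehat p=\widehat Q\{x^*:W(x^*)\ge W(x)\}$. For $k=1$, the constraint fixes the row and column sums in each cell, and $\widehat Q$ can be simulated by Metropolis swaps of $2\times2$ checkerboards.

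\paragraph{Step 3b (Regression).} For any scalar regressor, use $\widehat u=M(x-\widehat h)$ as an instrument, in the manner of \citet{RMN}:
\[
\widehat\beta=\frac{\ip{\widehat u}{y}}{\ip{\widehat u}{x}},\qquad
\widehat{\rm se}=\frac{\|(x-\widehat h)\,\widehat v\|}{|\ip{\widehat u}{x}|},\qquad \widehat v=M(y-\widehat\beta x).
\]

\subsection{Link with double machine learning}

The following heuristic explains the steps. Even if $h$ were known, estimating the effects would cause an error of order $T^{-1/2}+N^{-1/2}$ in each probability. This array has norm of order $\sqrt{N+T}$, which is far too large for resampling. The two-way transformation removes both first-order terms, as \citet{FKa} also stress. What remains is their product. It is of order $(NT)^{-1/2}$ in each entry, so its norm is of order one, whatever the shape of the panel.

An orthogonal moment multiplies this remainder by a similarly small remainder from the outcome equation, and the bias vanishes. Without an outcome equation, it multiplies an array of norm $\sqrt{NT}$, and the bound on the bias is as large as the standard error. Step 2 does not shorten the remainder. It replaces the remainder with an array of similar length whose direction is determined by the sealed noise. Such an array is nearly orthogonal to anything chosen without seeing that noise. For linear statistics, this use of an independent sample is related to the double cross-fitting of \citet{NR}. We show that the likelihood ratio inherits the property, which covers all statistics at once.

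\section{Asymptotic theory}\label{sec.th}

All statements hold along arbitrary sequences of data-generating processes and statistics with $n\to\infty$, while $s,k,J,K_\alpha,K_\gamma,L,\bar L$ stay fixed. They are therefore uniform.

\subsection{Assumptions}

\begin{Assumption}[Assignment]\label{as.x}
The vectors $(x_{it},z_{it}^\alpha,z_{it}^\gamma)$ are independent over the whole panel, with sub-Gaussian norms at most $L$. Moreover, $\E x_{it}=h_{it}:=h(\alpha_i,\gamma_t)$, $\|h\|_s\le L$, and $\sigma_{it}^2:=\Var(x_{it})\ge1/L$. If $x_{it}$ is binary, then $1/L\le h\le1-1/L$ on $\cA\times\cB$.
\end{Assumption}

\begin{Assumption}[Injectivity]\label{as.inj}
For $j=1,2$, there are maps $\varphi_j^\alpha:\R^{K_\alpha}\to\R^J$ and $\psi_j^\alpha:\R^J\to\R^{K_\alpha}$, whose coordinates have $\|\cdot\|_s\le L$, such that $\E a_i^j=\varphi_j^\alpha(\alpha_i)$ for all $i$ and $\psi_j^\alpha\circ\varphi_j^\alpha$ is the identity on $\cA$. The same holds for $b_t^j$, with maps $\varphi_j^\gamma$ and $\psi_j^\gamma$.
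\end{Assumption}

We take $\bar L\ge\|h\circ(\psi_2^\alpha,\psi_2^\gamma)\|_s$. Assumption~\ref{as.inj} is the condition of \citet{BLM} and \citet{BeM}, with smooth maps in place of Lipschitz ones. It does not require auxiliary data. Lemma~\ref{lm.suff} builds suitable moments from a bounded treatment alone, provided the distance between the profiles $h(\alpha,\cdot)$ and $h(\alpha',\cdot)$ is at least proportional to $\|\alpha-\alpha'\|$, and likewise for dates.

\begin{Assumption}[Support]\label{as.supp}
For every $\rho>0$,
\[
\liminf\ \inf_{\alpha\in\cA}\ N_1^{-1}\#\{i\in\cN_1:\|\alpha_i-\alpha\|\le\rho\}>0,
\]
and likewise for $(\gamma_t)_{t\in\cT_1}$ in $\cB$.
\end{Assumption}

\begin{Assumption}[Asymptotics]\label{as.rate}
$1\le k<s/2$, $\ T^{K_\alpha/(2k)}\log n=o(N)$, and $N^{K_\gamma/(2k)}\log n=o(T)$.
\end{Assumption}

Assumption~\ref{as.supp} asks that the effects fill their domains, and does not require a density. When $N\asymp T$, an order $k$ satisfying Assumption~\ref{as.rate} exists exactly when $s>\max(2,K_\alpha,K_\gamma)$. With scalar effects, ordinary k-means then suffices. If $s$ is large enough, any dimensions and any polynomial relation between $N$ and $T$ are allowed.

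\subsection{Asymptotic results}

The first lemma says that Step 1 uses few degrees of freedom and that Step 2 is consistent.

\begin{Lemma}\label{lm.first}
Under Assumptions~\ref{as.x}--\ref{as.rate}:
\begin{enumerate}[(i)]
\item $(G_\alpha T+G_\gamma N)\log n=o_P(NT)$, and hence $\dim V\cdot\log n=o_P(NT)$;
\item $\sup_{\cA\times\cB}|\widehat H\circ(\varphi_2^\alpha,\varphi_2^\gamma)-h|=o_P(1)$, and hence $\|\widehat h-h\|_\infty=o_P(1)$.
\end{enumerate}
\end{Lemma}

Any $\cG$-measurable $\widehat H$ that satisfies (ii) and $\|\widehat H\|_s\le\bar L$ can replace least squares in what follows. The next lemma describes the error that survives both steps.

\begin{Lemma}\label{lm.key}
Let Assumptions~\ref{as.x}--\ref{as.rate} hold, and let $\chi$ be any fixed infinitely differentiable function. Then $\|Mh\|=O_P(1)$. Moreover, there are arrays $\Delta$ and $r$, determined by the data outside $\cO$, such that $\chi(\widehat h)-\chi(h)-\Delta-r\in V$, $\|r\|=o_P(1)$, and
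\[
\|\Delta\|=O_P(1),\qquad\|\Delta\|_\infty=O_P\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad\sup_{\|e\|=1}\E\big[\ip{\Delta}{e}^2\,\big|\,\cG\big]=O_P\Big(\frac1n\Big).
\]
\end{Lemma}

We now state the main result. Let $Q$ be the true conditional law of $x$ given $\cG$ and $\Pi x$. It depends on $h$ and on the latent effects, and a test based on it would be exact. Let $\cI=\sum\sigma_{it}^2$, and let $\Phi$ be the standard normal distribution function.

\begin{Theorem}\label{th.rand}
Let $x_{it}$ be binary, let Assumptions~\ref{as.x}--\ref{as.rate} hold, and fix $\eta\in(0,1)$.
\begin{enumerate}[(i)]
\item If the set $\cE\subset\{0,1\}^{\cO}$ is a function of the unsealed observations, then
\[
\widehat Q(\cE)-Q(\cE)=o_P(1).
\]
\item If the function $W$ is $\cG$-measurable, then $\limsup\Pr(\widehat p\le\eta)\le\eta$.
\item A draw $x^*$ from $\widehat Q$ satisfies $\|x^*-x\|^2=2\cI+o_P(NT)$. Suppose further that $\beta_{it}=\beta$ and $|w_{it}|\le L$. Let $b=\beta-c/\sqrt{NT}$ for a fixed $c>0$, let $W(x^*)=\ip{x^*}{y-bx}$, and put $\Omega=\sum\sigma_{it}^2(Mw)_{it}^2$. Then
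\[
\Pr(\widehat p\le\eta)\ge\E\,\Phi\Big(\frac{(\beta-b)\,\cI}{\sqrt\Omega}-\Phi^{-1}(1-\eta)\Big)-o(1).
\]
\end{enumerate}
\end{Theorem}

In (i) and (ii), $\cE$ and $W$ may depend in any way on the fixed quantities, including $w$ and the latent effects. Part (ii) thus applies to any null hypothesis under which $w$ can be computed from the data, and it places no condition on $w$. Examples are $\beta_{it}=b$ for all $(i,t)$, a dynamic equation with hypothesized coefficients, and the hypothesis that no treatment affects any outcome of any unit. With a continuous or endogenous regressor, the theorem can be applied to a binary function of it, or to a binary instrument, that satisfies the assumptions.

Part (iii) shows that the conditioning leaves ample randomness. A draw changes as many entries, to first order, as an independent repetition of the assignment. Since $\cI\asymp NT$ and $\Omega=O(NT)$, the test has power at the parametric rate for every bounded $w$.

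For estimation, let $M_{it,it}\in[0,1]$ be the diagonal entries of $M$, and define
\[
\bar\beta=\frac{\sum M_{it,it}\,\sigma_{it}^2\,\beta_{it}}{\sum M_{it,it}\,\sigma_{it}^2},\qquad\tau_{it}=\beta_{it}-\bar\beta,\qquad\tilde w=M(w+\tau h).
\]
Put $\phi_{it}=\tilde w_{it}u_{it}+\tau_{it}(u_{it}^2-\sigma_{it}^2)$ and $\Omega=\sum\Var(\phi_{it}\mid\cG)$. With a constant slope, $\bar\beta=\beta$ and $\Omega$ is as in Theorem~\ref{th.rand}.

\begin{Theorem}\label{th.est}
Let Assumptions~\ref{as.x}--\ref{as.rate} hold, with $|\beta_{it}|\le L$ and $\sum w_{it}^4\le LNT$.
\begin{enumerate}[(i)]
\item $\widehat\beta-\bar\beta=\cI^{-1}\sum\phi_{it}+o_P((NT)^{-1/2})=O_P((NT)^{-1/2})$.
\item If $\Pr(\Omega\ge NT/L)\to1$, then
\[
\frac{\cI(\widehat\beta-\bar\beta)}{\sqrt\Omega}\overset{d}{\to}\mathcal N(0,1),\qquad\cI^2\,\widehat{\rm se}^2=\Omega+\sum\tau_{it}^2\sigma_{it}^4+o_P(NT).
\]
\item Suppose that $\beta_{it}=\beta$ and $w_{it}=f(\alpha_i,\gamma_t)+v_{it}$ with $\|f\|_1\le L$. Suppose that $v$ is random, independent of $(x,z^\alpha,z^\gamma)$, and satisfies $\E\ip ve^2\le L\|e\|^2$ for all $e$, and that the fourth-moment bound holds with probability tending to one. Then
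\[
\widehat\beta-\beta=\cI^{-1}\sum u_{it}v_{it}+o_P((NT)^{-1/2}).
\]
\end{enumerate}
\end{Theorem}

The usual confidence interval is therefore asymptotically exact for a constant slope and conservative otherwise. It needs no clustering or autocorrelation correction, however dependent $w$ is. With heterogeneous slopes, the target $\bar\beta$ depends on the clusters. By Lemma~\ref{lm.first}(i), it is within $o_P(1)$ of the variance-weighted average over $\cO$, the sample analogue of the estimand of \citet{JW}. By (iii), if the outcome equation of \citet{BeM} does hold, then $\widehat\beta$ is equivalent to their oracle regression run on $\cO$. The only first-order price of robustness is the share of observations outside $\cO$.

\subsection{Unrestricted regressors}

The two variables can exchange roles. Let $x$ now be a fixed array with $|x_{it}|\le L$, and let
\[
y_{it}=\beta x_{it}+f(\alpha_i,\gamma_t)+v_{it}.
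\]
To test $\beta=b$, run Steps 1 and 2 with $y-bx$ in place of $x$, using moments $z_{it}^\alpha,z_{it}^\gamma$ that are $L$-Lipschitz functions of $y_{it}-bx_{it}$. Call the prediction $\widehat f$, and put
\[
t(b)=\frac{\ip{y-bx-\widehat f}{Mx}}{\|(y-bx-\widehat f)\,(Mx)\|}.
\]

\begin{Theorem}\label{th.out}
Suppose that Assumptions~\ref{as.x}--\ref{as.rate} hold for $y-\beta x$ and $f$, with the moments evaluated at $b=\beta$. Let $b=\beta+O((NT)^{-1/2})$, and suppose that $\Pr(\|Mx\|^2\ge NT/L)\to1$. Then
\[
t(b)-\frac{(\beta-b)\|Mx\|^2}{\big\{\sum\Var(v_{it})(Mx)_{it}^2\big\}^{1/2}}\overset{d}{\to}\mathcal N(0,1).
\]
\end{Theorem}

Inverting $t(b)$ gives a valid confidence set, and the test has local power at the rate $\sqrt{NT}$. The condition on $\|Mx\|$ concerns an observable quantity. It does not exclude regressors without idiosyncratic variation. For instance, if $x_{it}=d_ie_t$, as in a difference-in-differences design, then $\|Mx\|^2$ is the product of the within-cluster residual sums of squares of $d$ and $e$. For a constant slope, the union of the confidence sets from Theorems~\ref{th.est} and~\ref{th.out} is valid as soon as the conditions of either theorem hold.

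\subsection{On smoothness and on sealing}

In square panels, \citet{BeM} allow three latent dimensions with only two derivatives. The next result shows that this is impossible without an outcome equation.

\begin{Theorem}\label{th.low}
Let $N=T=n$, $K_\alpha=K_\gamma=J=K$ and $0<s<K$, and let $L$ be large enough. For every estimator $\widetilde\beta$, there is a sequence of models with binary treatment and constant slope, satisfying Assumptions~\ref{as.x}--\ref{as.supp} and the bounds of Theorem~\ref{th.est}, along which
\[
\liminf\Pr\big(|\widetilde\beta-\beta|\ge\tfrac12n^{-s/K}\big)\ge\tfrac12 .
\]
\end{Theorem}

For $K\ge2$, uniform $\sqrt{NT}$-inference is thus possible if $s>K$ and impossible if $s<K$.

One may also ask whether a better construction would make sealing unnecessary. The standard sufficient condition for validity with all statistics is that the data and a resampled copy be approximately exchangeable in total variation \citep{BJ}. This fails even in a parametric model. In the next theorem, arrays are indexed by the whole panel, and $\Lambda$ is the logistic distribution function.

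\begin{Theorem}\label{th.seal}
Let $N=T=n$ and $K_\alpha=K_\gamma=1$, and let the $x_{it}$ be independent Bernoulli variables with known link $h(\alpha,\gamma)=\Lambda((1+\alpha)(1+\gamma))$ on $[0,1]^2$. Let $x^*\in\{0,1\}^{n\times n}$ be drawn from any Markov kernel applied to $x$. Suppose that the total variation distance between the laws of $(x,x^*)$ and $(x^*,x)$ tends to zero for every sequence of effects satisfying Assumption~\ref{as.supp}. Then $\|x^*-x\|^2=o_P(n^2)$ for some such sequence.
\end{Theorem}

This model satisfies our assumptions with $z^\alpha=z^\gamma=x$, because $h$ is smooth with positive partial derivatives. Our scheme changes a fixed share of the entries by Theorem~\ref{th.rand}(iii), and sampling from $Q$ is exactly exchangeable. Hence $\TV(\widehat Q,Q)$ cannot always tend to zero, and Theorem~\ref{th.rand}(i) is false if $\cE$ may depend on the sealed data. The obstruction is the product of the two estimation errors. It is a loss of information through curvature, in the spirit of \citet{Efr}.

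\section{Conclusion}\label{sec.conc}

After two-way discretization, a panel with latent nonseparable confounders can be analyzed as a randomized experiment, and inference at the parametric rate requires a model for only one of the two variables. Some questions remain. The errors of the modelled variable are assumed independent. The threshold is not settled at $s=K$, nor for scalar effects with $1\le s\le2$. For $k>1$ we give no efficient sampler for $\widehat Q$, although the regression procedures do not need one. Finally, the results are asymptotic, and we have not studied finite-sample performance.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Notation and standard facts}

The letters $C$ and $c$ denote positive constants that do not depend on $N$ and $T$. Put $a_i^\circ=\varphi_2^\alpha(\alpha_i)$, $b_t^\circ=\varphi_2^\gamma(\gamma_t)$ and $\omega_i=a_i-\varphi_1^\alpha(\alpha_i)$.

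For use in Theorem~\ref{th.out}, we prove Lemmas~\ref{lm.first} and~\ref{lm.key} under a weaker condition: the formulas for $\E x_{it}$, $\E a_i^j$ and $\E b_t^j$ need only hold up to errors that are uniformly $O((NT)^{-1/2})$. Assumption~\ref{as.rate} implies $\log(NT)=O(\log n)$. The errors $\omega_i$ and $\tilde a_i-a_i^\circ$ have sub-Gaussian norms $O(T^{-1/2})$, so their maxima over $i$ are $O_P(\sqrt{\log n/T})$. Symmetric bounds hold for dates.

We use three standard facts about H\"older norms.
\begin{enumerate}[(H1)]
\item If $1\le\kappa\le s$ and the coordinates of $\Theta$ have bounded $\|\cdot\|_s$, then $\|H\circ\Theta\|_\kappa\le C\|H\|_\kappa$.
\item A sequence that is bounded in $\|\cdot\|_s$ and tends to zero uniformly on a cube also tends to zero in the $\|\cdot\|_\kappa$ norm restricted to that cube, for $\kappa<s$. This follows from the Arzel\`a--Ascoli theorem.
\item A function on a cube has an extension whose $\|\cdot\|_\kappa$ norm is at most $C$ times its restricted norm \citep[Whitney's theorem; see][Chapter VI]{St}.
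\end{enumerate}

\section{Proof of Lemma~\ref{lm.first}}

\paragraph{Part (i).} Let $\rho=T^{-1/(2k)}$ and $B\ge1$. Since $\varphi_1^\alpha$ is Lipschitz, the $B\rho$-neighborhood of $\varphi_1^\alpha(\cA)$ can be covered by $C_B\rho^{-K_\alpha}$ balls of radius $\rho/2$. Use their centers in \eqref{rule}. A unit with $\|\omega_i\|\le B\rho$ has $\|a_i-\bar a_i\|^{2k}\le1/(4T)$. Any other unit has $\|a_i-\bar a_i\|\le2\|\omega_i\|$, and
\[
\E\big[\|\omega_i\|^{2k}\mathbf 1\{\|\omega_i\|>B\rho\}\big]\le\frac{\E\|\omega_i\|^{4k}}{(B\rho)^{2k}}\le CB^{-2k}T^{1-2k}\le\frac{CB^{-2k}}{T}.
\]
By Markov's inequality, \eqref{rule} holds with probability at least $1-CB^{-2k}$. The minimal number of centers is thus $O_P(T^{K_\alpha/(2k)})$, and splitting adds at most $N/m$ clusters. Assumption~\ref{as.rate} gives $G_\alpha\log n=o_P(N)$. The same argument applies to dates, and $\dim V\le C(G_\alpha T+G_\gamma N)$.

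\paragraph{Part (ii).} In this paragraph, averages are over $\cN_1\times\cT_1$. The functions with $\|H\|_s\le\bar L$ are uniformly bounded and Lipschitz. Replacing $(\tilde a_i,\tilde b_t)$ by $(a_i^\circ,b_t^\circ)$ therefore changes the average squared error by $o_P(1)$, uniformly in $H$. On a fixed compact set containing all $(a_i^\circ,b_t^\circ)$, these functions form a totally bounded class for the supremum norm. A finite net and Chebyshev's inequality then show that the average of $(x_{it}-h_{it})H(a_i^\circ,b_t^\circ)$ is $o_P(1)$, uniformly in $H$.

Let $D=\widehat H\circ(\varphi_2^\alpha,\varphi_2^\gamma)-h$. Comparing $\widehat H$ with the feasible function $h\circ(\psi_2^\alpha,\psi_2^\gamma)$ shows that the average of $D(\alpha_i,\gamma_t)^2$ is $o_P(1)$. The function $D$ is $C$-Lipschitz. If $|D|\ge\epsilon$ somewhere on $\cA\times\cB$, then $|D|\ge\epsilon/2$ on a product of balls of radius $c\epsilon$. By Assumption~\ref{as.supp}, this set contains a share of the observations that is bounded away from zero. Hence $\sup_{\cA\times\cB}|D|=o_P(1)$. The bound on $\widehat h-h$ follows because $\widehat H$ is Lipschitz. \hfill$\Box$

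\section{On Lemma~\ref{lm.key}}

\subsection{Auxiliary lemma}

\begin{Lemma}\label{lm.tensor}
Let $\kappa=j+\theta\ge1$, with $j$ an integer and $\theta\in(0,1]$. Let $\mathsf L_1,\mathsf L_2$ be functionals of the form $H\mapsto\sum_{|\nu|\le j}\int\partial^\nu H\,d\mu_\nu$, with finite signed measures $\mu_\nu$. Suppose that $|\mathsf L_lH|\le c_l\|H\|_\kappa$ for all $H$ and $l=1,2$. Write $(\mathsf L_1\otimes\mathsf L_2)F$ for the result of applying $\mathsf L_1$ to the first argument of $F(a,b)$ and $\mathsf L_2$ to the second. Then
\[
|(\mathsf L_1\otimes\mathsf L_2)F|\le Cc_1c_2\|F\|_{2\kappa}.
\]
\end{Lemma}

\begin{Proof}
Let $\|F\|_{2\kappa}=1$. For $|\nu|,|\nu'|\le j$, the function $\partial_a^\nu\partial_b^{\nu'}F$ has $\|\cdot\|_{2\theta}\le C$. Consider its double difference over $\{a,a'\}\times\{b,b'\}$, and let $d_1\le d_2$ be the ordered distances $\|a-a'\|$ and $\|b-b'\|$. The double difference is at most $Cd_1^{2\theta}$ if $2\theta\le1$, and at most $Cd_1d_2^{2\theta-1}$ otherwise. In both cases it is at most $C(d_1d_2)^\theta$. Hence, for $|\nu'|\le j$,
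\[
\|\partial_b^{\nu'}F(\cdot,b)\|_\kappa\le C,\qquad\|\partial_b^{\nu'}F(\cdot,b)-\partial_b^{\nu'}F(\cdot,b')\|_\kappa\le C\|b-b'\|^\theta .
\]
Since $\mathsf L_1$ commutes with $\partial_b^{\nu'}$, the function $b\mapsto\mathsf L_1F(\cdot,b)$ has $\|\cdot\|_\kappa\le Cc_1$. Now apply $\mathsf L_2$.
\end{Proof}

\subsection{Proof of Lemma~\ref{lm.key}}

Let $F=\chi\circ\widehat H$, which is $\cG$-measurable with $\|F\|_s\le C$. Write $\equiv$ for equality of arrays modulo $V$.

\paragraph{Step 1: four functionals.} Let $\Theta=\varphi_2^\alpha\circ\psi_1^\alpha$, so that $\Theta(\varphi_1^\alpha(\alpha_i))=a_i^\circ$. For $i\in\cN_0$ and a function $H$ on $\R^J$, let $\mathsf P_iH$ be the Taylor polynomial of degree $q$ of $H\circ\Theta$ about $\bar a_i$, evaluated at $a_i$. With $\mu_i$ the law of $\tilde a_i$, define
\[
\mathsf R_iH=H(a_i^\circ)-\mathsf P_iH,\qquad\mathsf B_iH=\int H\,d\mu_i-H(a_i^\circ),\qquad\mathsf E_iH=H(\tilde a_i)-\int H\,d\mu_i .
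\]
Evaluation at $a_i^\circ$ is $\mathsf P_i+\mathsf R_i$, and evaluation at $\tilde a_i$ is $\mathsf P_i+\mathsf R_i+\mathsf B_i+\mathsf E_i$. Put
\[
\varepsilon_i=\|\omega_i\|+\|a_i-\bar a_i\|^k,\qquad\delta_i=\|\tilde a_i-a_i^\circ\|+T^{-1/2}.
\]
Taylor's theorem and (H1) give
\begin{equation}\label{bounds}
|\mathsf R_iH|\le C\varepsilon_i\|H\|_k,\qquad|\mathsf E_iH|\le C\delta_i\|H\|_k,\qquad|\mathsf B_iH|\le o(T^{-1/2})\|H\|_{s/2}.
\end{equation}
For the last bound, a first-order expansion gives the factor $\|\E\tilde a_i-a_i^\circ\|+\E\|\tilde a_i-a_i^\circ\|^{\min(2,s/2)}$, which is uniformly $o(T^{-1/2})$ because $s>2$.

Primes denote the same objects for dates. By \eqref{rule},
\begin{equation}\label{norms}
\|\varepsilon\|+\|\delta\|=O_P\big(\sqrt{N/T}\big),\qquad\|\varepsilon'\|+\|\delta'\|=O_P\big(\sqrt{T/N}\big).
\end{equation}
For each $t$, an array containing the factor $\mathsf P_i$ is a polynomial of degree at most $q$ in $a_i$ within each unit cluster. It therefore lies in $V$. So does an array containing $\mathsf P_t'$.

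\paragraph{Step 2: the error in the function.} For any $H$ on $\R^{2J}$, we have $H(a_i^\circ,b_t^\circ)\equiv(\mathsf R_i\otimes\mathsf R_t')H$. Lemma~\ref{lm.tensor} and \eqref{norms} yield
\begin{equation}\label{proj}
\big\|M[H(a_i^\circ,b_t^\circ)]\big\|\le C\|\varepsilon\|\,\|\varepsilon'\|\,\|H\|_{2k}=O_P(1)\,\|H\|_{2k}.
\end{equation}
Taking $H=h\circ(\psi_2^\alpha,\psi_2^\gamma)$ proves $\|Mh\|=O_P(1)$.

Next let $D=F\circ(\varphi_2^\alpha,\varphi_2^\gamma)-\chi\circ h$. It is bounded in $\|\cdot\|_s$, and it is uniformly $o_P(1)$ on $\cA\times\cB$ by Lemma~\ref{lm.first}(ii). Since $2k<s$, (H2) and (H3) provide $\tilde D$ that equals $D$ on $\cA\times\cB$ and has $\|\tilde D\|_{2k}=o_P(1)$. Applying \eqref{proj} to $\tilde D\circ(\psi_2^\alpha,\psi_2^\gamma)$ gives
\begin{equation}\label{fun}
\big\|M[F(a_i^\circ,b_t^\circ)-\chi(h_{it})]\big\|=o_P(1).
\end{equation}

\paragraph{Step 3: the error in the arguments.} Define
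\[
\Delta_{it}=(\mathsf E_i\otimes\mathsf R_t'+\mathsf R_i\otimes\mathsf E_t'+\mathsf E_i\otimes\mathsf E_t')F .
\]
Expanding both evaluations shows that $F(\tilde a_i,\tilde b_t)-F(a_i^\circ,b_t^\circ)-\Delta_{it}$ is, modulo $V$, a sum of terms that pair $\mathsf B_i$ with one of $\mathsf R_t',\mathsf E_t',\mathsf B_t'$, or $\mathsf B_t'$ with one of $\mathsf R_i,\mathsf E_i$. By Lemma~\ref{lm.tensor} with $\kappa=s/2$, a term of the first kind has norm $o(\sqrt{N/T})\,O_P(\sqrt{T/N})=o_P(1)$. Terms of the second kind are symmetric. With \eqref{fun}, this shows that $r=M(\chi(\widehat h)-\chi(h)-\Delta)$ has norm $o_P(1)$.

\paragraph{Step 4: properties of $\Delta$.} By Lemma~\ref{lm.tensor} and \eqref{bounds},
\[
|\Delta_{it}|\le C(\delta_i\varepsilon_t'+\varepsilon_i\delta_t'+\delta_i\delta_t').
\]
Hence $\|\Delta\|=O_P(1)$ by \eqref{norms}. Also $\max\delta_i\varepsilon_t'\le\|\varepsilon'\|\max\delta_i=O_P(\sqrt{\log n/N})$. The other two terms are bounded in the same way, which gives the bound on $\|\Delta\|_\infty$.

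The sealed averages $\tilde a_i$, $i\in\cN_0$, and $\tilde b_t$, $t\in\cT_0$, are mutually independent and independent of $\cG$. Fix an array $e$. Given $\cG$, the variables $\sum_te_{it}(\mathsf E_i\otimes\mathsf R_t')F$ are centered and independent across $i$. The conditional second moment of their sum is at most
\[
C\sum_i\E[\delta_i^2]\Big(\sum_t|e_{it}|\varepsilon_t'\Big)^2\le\frac CT\|\varepsilon'\|^2\|e\|^2 .
\]
The second part of $\Delta$ similarly contributes at most $C\|\varepsilon\|^2\|e\|^2/N$. The entries $(\mathsf E_i\otimes\mathsf E_t')F$ are centered in each of $\tilde a_i$ and $\tilde b_t$ separately, so they are uncorrelated, and they contribute at most $C\|e\|^2/(NT)$. The last claim now follows from \eqref{norms}. \hfill$\Box$

\section{Proof of Theorem~\ref{th.rand}}

For $\theta\in\R^{\cO}$, let $P_\theta$ be the product Bernoulli law with log-odds $\chi(h)+\theta$. Let $Q_\theta$ be $P_\theta$ conditioned on $\{x^*:\Pi x^*=\Pi x\}$. Adding an element of $V$ to $\theta$ leaves $Q_\theta$ unchanged. Hence $Q=Q_0$ and, by Lemma~\ref{lm.key}, $\widehat Q=Q_{\Delta+r}$.

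Let $\pi$ and $\Sigma$ be the mean and covariance matrix of $Q$. The law $Q$ is a product over cells, each with at most $m^2$ entries, so the eigenvalues of $\Sigma$ are at most $m^2$. We write $\E_x$ for integration over $x\sim P_0$ with the data outside $\cO$ held fixed.

\paragraph{Step 1: removing $r$.} The second derivative of $\log(1+e^\ell)$ is at most $1/4$. Therefore
\[
{\rm KL}(P_\Delta,P_{\Delta+r})\le\|r\|^2/8,\qquad\int(dP_0/dP_\Delta)^2\,dP_\Delta\le e^{\|\Delta\|^2/4}.
\]
By the chain rule and Pinsker's inequality, the mean of $\TV(Q_\Delta,Q_{\Delta+r})^2$ under $x\sim P_\Delta$ is at most $\|r\|^2/16$. The Cauchy--Schwarz inequality gives
\[
\E_x\TV(Q_\Delta,\widehat Q)\le e^{\|\Delta\|^2/8}\|r\|/4=o_P(1).
\]
It remains to prove (i) for $Q_\Delta$.

\paragraph{Step 2: a quadratic expansion.} Let $\Psi(\theta)=\log\E_Q\exp\ip{\theta}{x^*-\pi}$, and let $\theta_\cC$ be the restriction of $\theta$ to a cell $\cC$. We claim that, if $\theta$ does not depend on $x$ and $\max_\cC\|\theta_\cC\|\le1$, then
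\begin{equation}\label{quad}
\E_x\,\theta^\top\Sigma\theta\le\tfrac14\|\theta\|^2,\qquad\E_x\big|\Psi(\theta)-\tfrac12\theta^\top\Sigma\theta\big|\le C\|\theta\|^2\max_\cC\|\theta_\cC\|.
\end{equation}
The first bound is the law of total variance. For the second, note that any bounded centered variable $X$ satisfies
\begin{equation}\label{cum}
\big|\log\E e^X-\tfrac12\E X^2\big|\le2\,\E\big[|X|^3e^{2|X|}\big].
\end{equation}
Indeed, $d=\E e^X-1$ lies between $0$ and $\E[X^2e^{|X|}]$, it differs from $\frac12\E X^2$ by at most $\E[|X|^3e^{|X|}]$, and $|\log(1+d)-d|\le d^{3/2}$.

Apply \eqref{cum} under $Q$ to $X_\cC=\ip{\theta_\cC}{x^*_\cC-\pi_\cC}$. After integration over $x$, this variable has the law of $Y-\E_x[Y\mid\Pi x]$, where $Y=\ip{\theta_\cC}{u_\cC}$. By the inequalities of Hoeffding and Jensen, its sub-Gaussian norm is at most $C\|\theta_\cC\|$. The right side of \eqref{cum} thus has mean at most $C\|\theta_\cC\|^3$. Summing over cells proves \eqref{quad}.

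\paragraph{Step 3: nearly orthogonal likelihood ratios.} We compare independent copies, as in the second moment method for testing lower bounds \citep{IS}. Fix an integer $B$. Let $\Delta_1=\Delta$, and let $\Delta_2,\dots,\Delta_B$ be computed from independent copies of the sealed data. Put $Z_j=dQ_{\Delta_j}/dQ-1$. By Lemma~\ref{lm.key},
\[
\max_\cC\|(\Delta_j)_\cC\|\le m\|\Delta_j\|_\infty=o_P(1).
\]
So \eqref{quad} gives, for all $j$ and $l$,
\[
\log\big(1+\E_Q[Z_jZ_l]\big)=\Psi(\Delta_j+\Delta_l)-\Psi(\Delta_j)-\Psi(\Delta_l)=\Delta_j^\top\Sigma\Delta_l+o_P(1).
\]
For $j=l$, the right side is $O_P(1)$ by \eqref{quad}. For $j\ne l$, the last bound of Lemma~\ref{lm.key} gives
\[
\E\big[(\Delta_j^\top\Sigma\Delta_l)^2\mid\cG,x,\Delta_l\big]\le O_P(1/n)\,\|\Sigma\Delta_l\|^2\le O_P(m^2/n)\,\Delta_l^\top\Sigma\Delta_l=o_P(1).
\]
Hence
\begin{equation}\label{gram}
\E_Q[Z_j^2]=O_P(1),\qquad\E_Q[Z_jZ_l]=o_P(1)\quad(j\ne l).
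\end{equation}

\paragraph{Step 4: parts (i) and (ii).} Let $d_j=Q_{\Delta_j}(\cE)-Q(\cE)=\E_Q[Z_j\mathbf 1_\cE]$. Fix $\kappa>0$, and let $\mathcal J=\{j:\E_Q[Z_j^2]\le\kappa\}$. The function $\mathbf 1_\cE$ has norm at most one in $L^2(Q)$. So $\sum_{j\in\mathcal J}d_j^2$ is at most the largest eigenvalue of the Gram matrix of $(Z_j)_{j\in\mathcal J}$, which is at most $\kappa+o_P(1)$ by \eqref{gram}. The sum is also at most $B$, so its mean is at most $\kappa+o(1)$.

Because $\cE$ does not depend on the sealed data, the pairs $(d_j,\E_Q[Z_j^2])$ are identically distributed. Therefore
\[
\limsup\E\,d_1^2\le\kappa/B+\limsup\Pr\big(\E_Q[Z_1^2]>\kappa\big).
\]
Letting $B\to\infty$ and then $\kappa\to\infty$ proves (i).

Let $p=Q\{W(x^*)\ge W(x)\}$. Part (i) gives $\widehat p-p=o_P(1)$ whenever $W$ is determined by the unsealed data. If $W$ is $\cG$-measurable, then $\Pr(p\le\eta')\le\eta'$ for every $\eta'$, because $x$ has law $Q$ given $\cG$ and $\Pi x$. This proves (ii).

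\paragraph{Step 5: part (iii).} By (i), it suffices to prove both claims for $Q$, the second at every level. By a subsequence argument, we may fix values of the $\cG$-data along which the bound of Lemma~\ref{lm.first}(i) holds and the $a_i,b_t$ are uniformly bounded.

The statistic $\Pi x$ is determined by at most $C(G_\alpha T+G_\gamma N)$ sums of the form $\sum_{i:g_i=g}a_i^\nu x_{it}$ or $\sum_{t:c_t=c}b_t^\nu x_{it}$. Because of the rounding, each sum takes at most $n^C$ values. The entropy of $\Pi x$ is thus $o(NT)$. Since the $x_{it}$ are independent, their mutual informations with $\Pi x$ add up to at most this entropy. Pinsker's inequality then gives $\E\|\pi-h\|^2=o(NT)$, and so
\[
\sum\pi_{it}(1-\pi_{it})=\cI+o_P(NT).
\]

Given $\Pi x$, the arrays $x$ and $x^*\sim Q$ are independent draws from $Q$. The variables $\frac12\|x-x^*\|^2$ and $\ip{x-x^*}{x}$ both have conditional mean $\sum\pi_{it}(1-\pi_{it})$ and conditional variance at most $m^2NT$. This proves the first claim. Since $y-bx=w+(\beta-b)x$, it also gives
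\[
W(x)-W(x^*)=\ip{x-\pi}{w}-\ip{x^*-\pi}{w}+(\beta-b)\cI+o_P(\sqrt{NT}).
\]

The variance $w^\top\Sigma w=(Mw)^\top\Sigma(Mw)$ has mean at most $\Omega\le CNT$. It is a sum over cells of independent terms in $[0,L^2m^4]$, so its own variance is at most $L^2m^4\Omega=o((NT)^2)$. Along a further subsequence, there are therefore constants $v_0\le v_1$ and $\mu>0$ with
\[
\frac{w^\top\Sigma w}{NT}\overset{p}{\to}v_0^2,\qquad\frac{\Omega}{NT}\to v_1^2,\qquad\frac{(\beta-b)\cI}{\sqrt{NT}}\to\mu .
\]
Under $Q$, the variable $\ip{x^*-\pi}{w}$ is a sum of independent centered terms bounded by $Lm^2=o(\sqrt{NT})$. After division by $\sqrt{NT}$, its conditional law tends to $\mathcal N(0,v_0^2)$ in probability. Hence $\Pr(p\le\eta)\to\Phi(\mu/v_0-\Phi^{-1}(1-\eta))$, where $\mu/0=\infty$. The claim follows from $v_0\le v_1$. \hfill$\Box$

\section{Proofs of Theorems~\ref{th.est} and~\ref{th.out}}

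We apply Lemma~\ref{lm.key} with $\chi$ the identity. It implies that, for any $\cG$-measurable array $e$ with $\|e\|^2\le CNT$,
\begin{equation}\label{lin}
\ip{\widehat h-h}{Me}=\ip{\Delta+r}{Me}=o_P(\sqrt{NT}).
\end{equation}

\subsection{Proof of Theorem~\ref{th.est}}

\paragraph{Part (i).} Write $\widehat u=Mu-d$, where $d=M(\widehat h-h)$ is independent of $u$ and $\|d\|=O_P(1)$. We have $\E[\|\Pi u\|^2\mid\cG]\le C\dim V$ and $\|Mh\|=O_P(1)$. Therefore
\[
\ip{\widehat u}{x}=\ip{Mu-d}{Mu+Mh}=\cI+o_P(NT).
\]
Since $y-\bar\beta x=(w+\tau h)+\tau u$,
\[
\ip{\widehat u}{y-\bar\beta x}=\ip{u}{\tilde w}+\ip{Mu}{\tau u}-\ip{d}{\tilde w}-\ip{d}{\tau u}.
\]
The third term is $o_P(\sqrt{NT})$ by \eqref{lin}, and the fourth is $O_P(1)$ by independence. The second equals $\ip{u}{\tau u}-\ip{\Pi u}{\tau u}$. Its conditional mean is $\sum M_{it,it}\tau_{it}\sigma_{it}^2$, which is zero by the definition of $\bar\beta$. The quadratic form $\ip{\Pi u}{\tau u}$ has conditional variance at most $C\operatorname{tr}(\Pi)=C\dim V$. So the second term is $\sum\tau_{it}(u_{it}^2-\sigma_{it}^2)+o_P(\sqrt{NT})$. Part (i) follows because $\Omega\le CNT$ and $\cI\ge cNT$.

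\paragraph{Part (ii).} Since $M$ acts cell by cell,
\[
\|\tilde w\|_\infty\le m\|w+\tau h\|_\infty\le Cm(NT)^{1/4}=o(\sqrt{NT}).
\]
Thus $\sum(1+\tilde w_{it}^4)=o((NT)^2)$, and Lyapunov's theorem, applied given $\cG$, yields the normal limit. Next,
\[
\widehat v-\tilde w-\tau u=-\Pi(\tau u)-(\widehat\beta-\bar\beta)Mx
\]
has squared norm $O_P(\dim V+1)$, while $\|x-\widehat h\|_\infty=O_P(\sqrt{\log n})$. By both parts of Lemma~\ref{lm.first},
\[
\|(x-\widehat h)\widehat v-u(\tilde w+\tau u)\|\le\|x-\widehat h\|_\infty\|\widehat v-\tilde w-\tau u\|+\|\widehat h-h\|_\infty\|\tilde w+\tau u\|=o_P(\sqrt{NT}).
\]
Finally, $\|u(\tilde w+\tau u)\|^2=\sum(\phi_{it}+\tau_{it}\sigma_{it}^2)^2$ has conditional mean $\Omega+\sum\tau_{it}^2\sigma_{it}^4$ and conditional variance $o((NT)^2)$.

\paragraph{Part (iii).} The array $f(\psi_1^\alpha(\bar a_i),\gamma_t)$ lies in $V$. It differs from $f(\alpha_i,\gamma_t)$ by at most $C(\|\omega_i\|+\|a_i-\bar a_i\|)$, so \eqref{rule} gives $\|Mf\|^2=o_P(NT)$. Also $\E[\|\Pi v\|^2\mid\cG]\le L\dim V$. Thus $\|\tilde w-v\|^2=o_P(NT)$. This array is independent of $u$, so $\ip{u}{\tilde w-v}=o_P(\sqrt{NT})$. \hfill$\Box$

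\subsection{Proof of Theorem~\ref{th.out}}

Replacing $\beta$ by $b$ changes the modelled variable and the moments by $O((NT)^{-1/2})$, uniformly. Lemmas~\ref{lm.first} and~\ref{lm.key} were proved under such perturbations. By \eqref{lin}, the numerator of $t(b)$ equals
\[
(\beta-b)\|Mx\|^2+\ip{v}{Mx}+o_P(\sqrt{NT}).
\]
The array $Mx$ is $\cG$-measurable, with $\|Mx\|_\infty\le Lm=o(\sqrt{NT})$, and $\|Mx\|^2\asymp NT$ with probability tending to one. So Lyapunov's theorem applies to $\ip{v}{Mx}$. Since $\|y-bx-\widehat f-v\|_\infty=o_P(1)$, Chebyshev's inequality shows that the squared denominator is $\sum\Var(v_{it})(Mx)_{it}^2+o_P(NT)$. Slutsky's lemma concludes. \hfill$\Box$

\section{Proofs of Theorems~\ref{th.low} and~\ref{th.seal}}

\subsection{Proof of Theorem~\ref{th.low}}

The argument hides the outcomes in the assignment function, in the spirit of \citet{SP}. Place the $\alpha_i$, and likewise the $\gamma_t$, at distinct points of a grid of mesh $\rho\asymp n^{-1/K}$, in such a way that Assumption~\ref{as.supp} holds. Let $z_{it}^\alpha=\alpha_i$ and $z_{it}^\gamma=\gamma_t$, so that Assumption~\ref{as.inj} holds. Let $\lambda$ be the logistic density and $\beta_n=n^{-s/K}$. We define two mixtures of models.

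In the first, $\beta=\beta_n$, $h=1/2$, and the $w_{it}$ are independent with density $\lambda$. In the second, $\beta=0$, the $w_{it}$ are independent with density $\{\lambda(w)+\lambda(w-\beta_n)\}/2$, and
\[
h(\alpha_i,\gamma_t)=\frac{\lambda(w_{it}-\beta_n)}{\lambda(w_{it})+\lambda(w_{it}-\beta_n)}.
\]
Since $|(\log\lambda)'|\le1$, these values are within $\beta_n/4$ of $1/2$. They can be interpolated by adding to $1/2$ smooth bumps with disjoint supports of radius $\rho/3$. This gives $\|h\|_s\le1/2+C\beta_n\rho^{-s}\le L$.

By Bayes' rule, the data have the same law under both mixtures. Under one of them, therefore, $|\widetilde\beta-\beta|\ge\beta_n/2$ with probability at least $1/2$. In both, $\sum w_{it}^4\le LNT$ with probability tending to one. Some admissible realization of $w$ then has error probability at least $1/2-o(1)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th.seal}}

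Fix points $\alpha_i^0,\gamma_t^0\in[0,1-n^{-1/2}]$ that satisfy Assumption~\ref{as.supp}. Put $\alpha_i=\alpha_i^0+\xi_i/\sqrt n$ and $\gamma_t=\gamma_t^0+\zeta_t/\sqrt n$, where the $\xi_i$ and $\zeta_t$ are independent and uniform on $\{0,1\}$. Every sequence of realizations satisfies Assumption~\ref{as.supp}. Let $\varpi_x$ be the posterior law of $(\xi,\zeta)$ given $x$.

\paragraph{Step 1: exchangeability forces close posteriors.} Let $\nu$ be the marginal law of $(x,x^*)$. By hypothesis, the joint laws $\nu(x,x^*)\varpi_x(\xi,\zeta)$ and $\nu(x^*,x)\varpi_{x^*}(\xi,\zeta)$ are within $o(1)$ in total variation. So are their marginals $\nu(x,x^*)$ and $\nu(x^*,x)$. The triangle inequality gives
\begin{equation}\label{post}
\E\,\TV(\varpi_x,\varpi_{x^*})\to0 .
\end{equation}

\paragraph{Step 2: the posterior is spread out.} Under $\varpi_x$ and given $\zeta$, the $\xi_i$ are independent. A Taylor expansion shows that the log-odds of $\xi_i$ differ by at most a constant, uniformly in $x$ and $\zeta$, from
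\[
\ell_i=n^{-1/2}\sum_t(1+\gamma_t^0)\{x_{it}-h(\alpha_i^0,\gamma_t^0)\}.
\]
Moreover, $\E\ell_i^2\le C$. Call row $i$ \emph{good} if $|\ell_i|\le\kappa$, and define good columns symmetrically. Fix $\epsilon>0$, and choose $\kappa$ so that, with probability at least $1-\epsilon$, at most $\epsilon n/4$ rows and $\epsilon n/4$ columns are not good. Below, constants may depend on $\epsilon$.

We use the following small-ball bound. Let $X_j$ be independent Bernoulli variables whose log-odds are bounded by a constant for $j\in\mathcal J$. Then, for all real coefficients,
\begin{equation}\label{ball}
\Pr\Big\{\Big|e_0+\sum_je_jX_j\Big|^2\ge c\sum_{j\in\mathcal J}e_j^2\Big\}\ge c .
\end{equation}
To see this, condition on the variables outside $\mathcal J$. The sum $Y$ then satisfies $\E Y^2\ge c\sum_{j\in\mathcal J}e_j^2$ and $\E Y^4\le C(\E Y^2)^2$, and the Paley--Zygmund inequality applies.

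\paragraph{Step 3: distant arrays have distant posteriors.} Take $x$ in the event of Step 2, and take any $x^*$ such that $D=x^*-x$ has $\|D\|^2\ge\epsilon n^2$. At least $\epsilon n^2/2$ nonzero entries of $D$ lie in a good row and a good column. Hence at least $\epsilon n/4$ good rows have at least $\epsilon n/4$ nonzero entries in good columns. Call these rows \emph{rich}.

Up to an additive constant, the log posterior ratio is $\sum_{i,t}D_{it}(1+\alpha_i)(1+\gamma_t)$. Thus
\[
\log\frac{d\varpi_{x^*}}{d\varpi_x}=e_0(\zeta)+\sum_ie_i(\zeta)\xi_i,\qquad e_i(\zeta)=e_i(0)+\frac1n\sum_tD_{it}\zeta_t .
\]
Apply \eqref{ball} under $\varpi_x$ given $\xi$. For each rich row, $e_i(\zeta)^2\ge c/n$ with probability at least $c$. The share of rich rows with this property has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. On that event, which depends only on $\zeta$, the sum of $e_i(\zeta)^2$ over good rows is bounded away from zero.

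Now apply \eqref{ball} given $\zeta$. The log posterior ratio exceeds a positive constant in absolute value, with $\varpi_x$-probability bounded away from zero. Hence $\TV(\varpi_x,\varpi_{x^*})\ge c$.

With \eqref{post}, this gives $\limsup\Pr(\|x^*-x\|^2\ge\epsilon n^2)\le\epsilon$ for every $\epsilon>0$. So $\E\|x^*-x\|^2=o(n^2)$ under the prior, and therefore for some sequence of effects in its support. \hfill$\Box$

\section{Sufficient conditions for Assumption~\ref{as.inj}}

The moments below are the inner products behind the pseudo-distance of \citet{ZLZ}. That finitely many of them suffice parallels the result of \citet{FKb} for leading eigenfunctions.

\begin{Lemma}\label{lm.suff}
Let $h$ be fixed, with $\|h\|_s<\infty$ for some $s>2$. Let $(\alpha_i)$ and $(\gamma_t)$ be independent i.i.d.\ sequences with supports $\cA$ and $\cB$. Given the effects, let the $x_{it}$ be uniformly bounded and independent with means $h(\alpha_i,\gamma_t)$. Suppose that
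\[
\E\{h(\alpha,\gamma_t)-h(\alpha',\gamma_t)\}^2\ge c\|\alpha-\alpha'\|^2\qquad\text{for all }\alpha,\alpha'\in\cA,
\]
and symmetrically for dates. Set aside $J$ further units $l$ and $J$ further dates $t'$, condition on their treatments and on all effects, and take
\[
z_{it}^\alpha=(x_{it}x_{lt})_l,\qquad z_{it}^\gamma=(x_{it}x_{it'})_{t'} .
\]
For every $\epsilon>0$, there are $J$ and $L$ such that Assumption~\ref{as.inj} holds with probability at least $1-\epsilon-o(1)$.
\end{Lemma}

\begin{Proof}
We treat units; dates are symmetric. View $h_\alpha=h(\alpha,\cdot)$ as an element of $L^2$ of the law of $\gamma_t$. The map $\alpha\mapsto h_\alpha$ is continuously differentiable, so the secants $(h_\alpha-h_{\alpha'})/\|\alpha-\alpha'\|$ have compact closure. This closure excludes zero and lies in the closed span of $\{h_\alpha:\alpha\in\cA\}$. Each of its elements thus has a nonzero inner product with some $h_\alpha$.

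By compactness, there are $c_0>0$ and finitely many nonempty open subsets of $\cA$ with the following property. If each of them contains the effect of a unit that was set aside, then $\varphi(\alpha)=(\ip{h_\alpha}{h_{\alpha_l}})_l$ satisfies $\|\varphi(\alpha)-\varphi(\alpha')\|\ge2c_0\|\alpha-\alpha'\|$ on $\cA$. For large $J$, this event has probability at least $1-\epsilon/2$.

The conditional mean of $a_i^j$ is $\varphi_j^\alpha(\alpha_i)$, where $\varphi_j^\alpha(\alpha)=T_j^{-1}\sum_{t\in\cT_j}h(\alpha,\gamma_t)(x_{lt})_l$. This map has bounded $\|\cdot\|_s$. By the uniform law of large numbers, its derivative converges in probability to that of $\varphi$, uniformly on $\cA$. So, outside a further event of vanishing probability,
\begin{equation}\label{bilip}
\|\varphi_j^\alpha(\alpha)-\varphi_j^\alpha(\alpha')\|\ge c_0\|\alpha-\alpha'\|\qquad\text{on }\cA .
\end{equation}

It remains to construct a left inverse. Fix $\alpha_0\in\cA$, and let $U$ be the pseudoinverse of the derivative of $\varphi_j^\alpha$ at $\alpha_0$. Its norm is at most $1/c_0$. By the inverse function theorem, $U\varphi_j^\alpha$ is invertible on a ball of fixed radius about $\alpha_0$, and the inverse has bounded H\"older norm of order $s$. The map $(U\varphi_j^\alpha)^{-1}\circ U$ is defined on a ball of fixed radius about $\varphi_j^\alpha(\alpha_0)$. If this radius is small enough, \eqref{bilip} shows that the map sends $\varphi_j^\alpha(\alpha)$ to $\alpha$ for every $\alpha\in\cA$ whose image lies in the ball. A smooth partition of unity, subordinate to a bounded number of such balls, glues these maps into $\psi_j^\alpha$.
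\end{Proof}

\end{document}
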